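\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sub}{sub}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Build}{\textnormal{\textsc{Build}}}
\allowdisplaybreaks

\title{Online Envy-Freeness With Small Subsidy for Additive Valuations:\\ Random Order or One Reassignment per Arrival Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider allocating $m$ indivisible items online to $n$ agents so that, after every arrival, the allocation can be made envy-free by a subsidy. For additive valuations with values of magnitude at most one, a total subsidy of $n-1$ is enough offline. Kulkarni, Mehta, Narayan and Ponitka showed that an online algorithm can be forced to pay almost $m(n-1)$, and obtained bounds independent of $m$ for restricted classes. We obtain such bounds for \emph{all} additive valuations with values in $[-1,1]$, in two settings.
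\begin{itemize}[leftmargin=*]
\item \textbf{Random Order:} We give a randomized algorithm that allocates immediately and irrevocably, and whose allocation is envy-freeable at every step with certainty. When an arbitrary set of items arrives in uniformly random order, its expected subsidy at any fixed time is polynomial in $n$ and independent of $m$. It knows neither $m$ nor the values of future items. We also show that no such algorithm exists for SPLC valuations.
\item \textbf{One Reassignment:} If one earlier item may be moved at each arrival, a deterministic algorithm maintains envy-freeability with a subsidy polynomial in $n$, for every arrival order.
\end{itemize}
Our main tool is a stationary random walk for multicolor vector balancing that colors every vector and never leaves a prescribed cone.
\end{abstract}

\section{Introduction}

An allocation is envy-free if nobody would rather have someone else's share \cite{Foley}. Indivisible items can make this unattainable, and a classical remedy is to supplement the items with money \cite{Maskin}. The allocations for which some payments remove all envy are called \emph{envy-freeable}. They are exactly those whose welfare cannot be raised by permuting the bundles \cite{Aragones,HS}. Offline, little money is needed. If valuations are additive and every item is worth between zero and one, then a total subsidy of $n-1$ suffices for $n$ agents, however large the number $m$ of items is \cite{Brustle}.

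Kulkarni, Mehta, Narayan and Ponitka \cite{KMNP} introduced the online version of this problem. Items arrive one at a time and are assigned on arrival. The sequence may end without warning, so the allocation has to be envy-freeable at all times. They call a subsidy \emph{small} if it is independent of $m$, and they achieve a small subsidy for several structured classes, including rank-one, restricted additive and $k$-valued valuations. The bound for the last class is $n^2k^n$. For general additive valuations their answer is negative: there is a sequence on which every item must go to the same agent, at a cost of almost $m(n-1)$.

That sequence is carefully ordered. Its items are nearly identical, but the agents disagree more about each item than about all of its predecessors together. This leaves open whether the difficulty comes from the valuations or from the order.

\begin{center}
\begin{tabular}{@{}l@{ }p{0.78\textwidth}@{}}
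\textbf{Question 1.} & \textit{Does every additive instance admit online envy-freeness with a small subsidy when its items arrive in random order?}
\end{tabular}
\end{center}

Our main result, Theorem~\ref{thm:main}, gives a positive answer for the expected subsidy. It holds for all additive valuations with values in $[-1,1]$, and so covers goods, chores and mixtures of the two. The algorithm is randomized, but its allocation is envy-freeable at every step, for every order and every outcome of its coins. In random order, its expected subsidy at any fixed time, and in particular at the end, is $n^{O(1)}$. With probability $1-\delta$ that subsidy is polynomial in $n$ and $\log(1/\delta)$. The same bounds follow for items drawn independently from an unknown distribution, with arbitrary correlation between the agents' values.

Two obstacles remain after the items are shuffled. First, envy-freeability is an exact constraint, and agents may disagree on arbitrarily small scales, so no additive error can be tolerated. Second, many decisions are still forced. In a shuffled copy of the hard instance of \cite{KMNP}, about $\ln m$ items set a new record for disagreement, and all of them must go to the same agent. To get a bound independent of $m$, the algorithm has to offset these decisions later without ever violating the constraint.

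When the order cannot be assumed random, one may instead relax irrevocability.

\begin{center}
\begin{tabular}{@{}l@{ }p{0.78\textwidth}@{}}
\textbf{Question 2.} & \textit{In worst-case order, how many items must be reassigned per arrival to keep the subsidy small for additive valuations?}
\end{tabular}
\end{center}

The answer is one. Theorem~\ref{thm:recourse} gives a deterministic algorithm that moves at most one earlier item per arrival and always has subsidy $n^{O(1)}$, while zero reassignments are insufficient by \cite{KMNP}.

We also show that Theorem~\ref{thm:main} does not extend to separable piecewise-linear concave (SPLC) valuations. In worst-case order, additive and SPLC valuations have the same optimal subsidy \cite{KMNP}. In random order, an irrevocable algorithm that is envy-freeable with certainty on SPLC instances must still pay $m/2$ on a two-agent instance. Table~\ref{tab:results} collects these results.

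\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Valuations} & \textbf{Order} & \textbf{Reassignments} & \textbf{Total subsidy}\\
\hline\hline
Additive or SPLC goods & worst-case & none & $m(n-1)$, tight \cite{KMNP}\\
\hline\hline
Additive & random & none & $n^{O(1)}$ expected (Thm~\ref{thm:main})\\
\hline
Additive & worst-case & one per arrival & $n^{O(1)}$ (Thm~\ref{thm:recourse})\\
\hline
SPLC goods, $n=2$ & random & none & at least $m/2$ (Thm~\ref{thm:splc})\\
\hline
\end{tabular}
\caption{Subsidy bounds for algorithms that maintain envy-freeability with certainty. Marginal values have magnitude at most one.}
\label{tab:results}
\end{table}

Both algorithms rest on a reduction to a one-sided balancing problem: color nonnegative vectors online so that the sums of the $n$ color classes stay close together and stay \emph{ordered} in every coordinate. For vectors from a known convex set, we solve this problem up to a bounded initial deficit, using a random walk that preserves an exponential distribution on a cone. The deficit is covered by a reserve of polynomially many large items. Random order lets us learn the convex set, collect the reserve, and cancel what earlier walks and forced decisions have left behind.

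As in \cite{KMNP}, money is paid only when the sequence ends. Our polynomials have large degree, and we make no claim about running time.

\subsection{Additional Related Work}

\paragraph{Fair Division With Subsidy.}
The offline bound of $n-1$ was recently extended to mixtures of goods and chores \cite{LMS}, and Wu \cite{Wu} studies the offline subsidy under random valuations. Teh et al.\ \cite{Teh} study subsidies in online house allocation, where each agent holds one house and houses can be passed along chains. The work closest to ours is \cite{KMNP}. Its algorithm for $k$-valued instances deals out the copies of each item type to the agents in decreasing order of value. Our reduction grew out of that rule.

\paragraph{Online Fair Division.}
Online envy minimization has been studied against adaptive, oblivious and stochastic adversaries \cite{Benade,BJSS,HPVX}. Reassignments \cite{He} and buffers \cite{Buffers} have been used to maintain envy-freeness up to one item. A positive bound on envy does not imply envy-freeability, so such guarantees do not by themselves bound the subsidy.

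\paragraph{Online Vector Balancing.}
Liu, Sah and Sawhney \cite{LSS} balance vectors with a walk that preserves a Gaussian distribution but occasionally skips a vector. Aden-Ali \cite{AA} eliminates the skips by coupling three walks, and we borrow this idea. Walks confined to a convex set appear in \cite{SV}, where some steps are discarded, and in \cite{AT}, where the coupling may fail with small probability. We can afford neither, so we design a chain that can be coupled even on the boundary of its support. It is a modification of Jackson's tandem queue \cite{Jackson}. We also use greedy balancing \cite{Spencer}, the perceptron argument \cite{Novikoff}, sampling bounds in the style of Clarkson \cite{Clarkson}, and the floating variables of B\'ar\'any and Grinberg \cite{BG}.

\section{Preliminaries}

There are $n\ge2$ agents and $m$ items, and $[n]=\{1,\dots,n\}$. Except in Section~\ref{sec:splc}, valuations are additive: $v_i(S)=\sum_{g\in S}v_i(g)$, with $v_i(g)\in[-1,1]$. An allocation $X=(X_1,\dots,X_n)$ partitions the items that have arrived.

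\subsection{Fairness Notions}

\begin{definition}[Envy-Freeability, Total Subsidy]
An allocation $X$ is \emph{envy-freeable} if there is $p\in\R^n_{\ge0}$ with $v_i(X_i)+p_i\ge v_i(X_j)+p_j$ for all $i,j$. The least possible value of $\sum_ip_i$ is denoted by $\sub(X)$.
\end{definition}

\subsection{Online Setting}

The algorithm knows $n$ but not $m$. It learns the values of an item when the item arrives, and must then assign it. Assignments are final, except in Section~\ref{sec:recourse}. We write $X^t$ for the allocation after $t$ arrivals. In the \emph{random-order} model, an adversary fixes the items and their values, and the items arrive in a uniformly random order. Independent, identically distributed items reduce to this model by conditioning on the multiset of value vectors.

\subsection{Notation and Standard Facts}

Inequalities between vectors are coordinatewise, and $[a,b]=\{x:a\le x\le b\}$. For a vector $x$, $\|x\|_\infty$ is the largest absolute value of a coordinate. For a nonnegative random variable $Z$ and a real $\alpha\ge1$, let $\|Z\|_\alpha=(\E Z^\alpha)^{1/\alpha}$. An exponential variable of mean one has $\|Z\|_\alpha\le\alpha$. For $S\subseteq\R^d$, let $H(S)=\conv(S\cup-S)$. We use three facts.

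\begin{enumerate}[label=(F\arabic*)]
\item Every nonempty finite family $S$ in $\R^d$ has a nonempty subfamily $S'$ of at most $d$ vectors with $S\subseteq dH(S')$. We call $S'$ a \emph{spanner} of $S$ \cite{AK}. Indeed, by Cramer's rule, a maximum-volume basis chosen from $S$ represents every member of $S$ with coefficients in $[-1,1]$. We fix one spanner for each family.
\item For every nonempty compact $B\subseteq\R^d$, the span of $B$ carries an inner product whose unit ball contains $B$ and is contained in $\sqrt d\,H(B)$ (John's theorem \cite{John}).
\item A hypergeometric variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ \cite{Hoeffding}.
\end{enumerate}

\section{Maintaining Envy-Freeability}

This section gives the reduction to vector coloring and three coloring procedures. None of it assumes a random order.

\subsection{From Allocations to Ordered Colorings}

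Suppose that some vectors in $[0,1]^d$ have received colors from $[n]$, and let $S_r$ be the sum of those with color $r$. The \emph{gap} of the coloring is
\[
Q=(S_1-S_2,\ S_2-S_3,\ \dots,\ S_{n-1}-S_n)\in(\R^d)^{n-1}.
\]
We call its $n-1$ components \emph{slots}. Giving color $r$ to a vector $w$ changes the gap by $\Delta_r(w)$, which has $w$ in slot $r$ (if $r<n$), $-w$ in slot $r-1$ (if $r>1$), and zero elsewhere. Note that $\Delta_1(w)\ge0$ and $\sum_r\Delta_r(w)=0$.

\begin{lemma}\label{lem:reduction}
Let $d=n^2(n-1)$. Each item $g$ can be mapped, using only its own values, to a vector $w(g)\in[0,1]^d$ with the following property. Color these vectors, and give each item of color $r$ to the agent with the $r$-th highest value for it, breaking ties by index. If the gap satisfies $Q\ge0$, then the allocation $X$ is envy-freeable and $\sub(X)\le2n^2\|Q\|_\infty$.
\end{lemma}

\begin{proof}
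Let $T_k(g)$ consist of the first $k$ agents in the ranking for $g$, and let $\theta_k(g)$ be the $k$-th highest value of $g$. Put $\chi^k_{ij}(g)=\ind[i\in T_k(g)]-\ind[j\in T_k(g)]$, so that $\chi^0_{ij}=\chi^n_{ij}=0$. For $k\in[n-1]$ and $i\ne j$, define
\[
\sigma^k_{ij}(g)=\bigl(v_i(g)-\theta_k(g)\bigr)\chi^k_{ij}(g),
\qquad
\pi^k_i(g)=1+\theta_k(g)\,\ind[i\notin T_k(g)].
\]
These $d$ numbers lie in $[0,2]$. Let their halves be the coordinates of $w(g)$. They satisfy
\begin{equation}\label{eq:identity}
v_i(g)\chi^k_{ij}(g)+\pi^k_i(g)-\pi^k_j(g)=\sigma^k_{ij}(g).
\end{equation}

For a function $f$ on items, let $D_kf$ be its sum over color $k$ minus its sum over color $k+1$. Both $D_k\sigma^k_{ij}$ and $D_k\pi^k_i$ are coordinates of $2Q$. Set $p_i=\sum_{k<n}D_k\pi^k_i$, so that $0\le p_i\le2n\|Q\|_\infty$. An item $g$ of color $r$ contributes $v_i(g)(\chi^r_{ij}(g)-\chi^{r-1}_{ij}(g))$ to $v_i(X_i)-v_i(X_j)$. Hence, by \eqref{eq:identity},
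\[
v_i(X_i)-v_i(X_j)+p_i-p_j
=\sum_{k<n}D_k\bigl(v_i\chi^k_{ij}+\pi^k_i-\pi^k_j\bigr)
=\sum_{k<n}D_k\sigma^k_{ij}\ \ge\ 0. \qedhere
\]
\end{proof}

From now on we identify items with their vectors, treating equal vectors from different items as distinct. Our goal is to keep $Q$ nonnegative and small. We fix the parameters
\[
M_0=12n^4d^2,\qquad \kappa=12n^3d.
\]

\subsection{A Stationary Walk in a Cone}

The next lemma colors almost all of the items. Its negative term is bounded with certainty, while its positive term is bounded in distribution.

\begin{lemma}\label{lem:walk}
Let $B\subseteq[0,1]^d$ be compact and convex, with $0\in B$. There is a randomized online rule, the \emph{walk on $B$}, that colors vectors from $B$ and maintains a number $\mu_s\ge0$ after $s$ vectors, such that:
\begin{enumerate}[label=(\alph*)]
\item Always $\mu_0\le M_0$, and after $s$ vectors every slot of the gap lies in $\mu_sB-\mu_0B$.
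\item If the input sequence is fixed in advance, then $\|\mu_s\|_\alpha\le\alpha M_0$ for all $s$ and all $\alpha\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=1-n^{-2}$ and $\rho=1/q$. Then $\rho\le4/3$, and $\rho^n\le n/(n-1)$ by Bernoulli's inequality.

\emph{Step 1: A chain on integer vectors.}
For a state $h=(h_0,\dots,h_{n-1})\in\mathbb Z_{\ge0}^n$, put
\[
\omega_r=\rho^{\,n-r}\,\ind[h_0\ge n-r]\quad(1\le r\le n),
\qquad
\gamma_r=\rho\,\ind[h_{r-1}>0]\quad(2\le r\le n),
\]
and $\gamma_1=\gamma_{n+1}=1$. Note that $\omega_n=1$. The chain has the following moves.
\begin{itemize}
\item \emph{Move $r$}, for $r\in[n]$, increments $h_r$ (if $r<n$) and decrements $h_{r-1}$ (if $r>1$). Its rate is $\omega_r\gamma_r$.
\item \emph{Up} increments $h_0$. Its rate is $\sum_{r=1}^n\omega_r(r-\gamma_r)$.
\item \emph{Down} decrements $h_0$. Its rate is $\sum_{r=1}^{n-1}r\omega_r$.
\end{itemize}
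All terms are nonnegative, and moves that would leave $\mathbb Z_{\ge0}^n$ have rate zero.

We claim that the measure $q^{h_0+\dots+h_{n-1}}$ is invariant. The total rate out of $h$ is $n+2\sum_{r<n}r\omega_r$. Now consider the flow into $h$, divided by the measure of $h$. Move $r$ contributes $\omega_r\gamma_{r+1}$. For the other two moves, regard $\omega_r$ as a function of $h_0$ and use
\[
\rho\,\omega_r(h_0-1)=\omega_{r-1}(h_0)\quad(r\ge2),
\qquad
q\,\omega_r(h_0+1)=\omega_{r+1}(h_0)\quad(r<n).
\]
The term $r=1$ in the rate of up vanishes, so the total is
\[
\sum_{r=1}^n\omega_r\gamma_{r+1}
+\sum_{r=1}^{n-1}\omega_r(r+1-\gamma_{r+1})
+\sum_{r=2}^n(r-1)\omega_r
=n+2\sum_{r<n}r\omega_r.
\]
This proves the claim.

Call move $1$ and up the \emph{raising} moves. Let $a$ be their total rate, $b$ the rate of down, and $c$ the total rate of moves $2,\dots,n$. In every state,
\begin{equation}\label{eq:rates}
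a+c-b=n,\qquad c\le(n-1)\rho^{n-1}\le n,\qquad b\le\frac{n^2}2,\qquad a\ge n-\rho\ge\frac n3.
\end{equation}
In particular $a\ge b$. In one discrete step, the chain makes each move with probability equal to its rate divided by $3n^2$, and otherwise stays put. It moves with probability $(n+2b)/(3n^2)\le1/2$. This step preserves the law under which the coordinates are independent and $\Pr[h_r=j]=(1-q)q^j$.

\emph{Step 2: Coupling $3n$ copies.}
Take $3n$ copies of the chain, in arbitrary states. We couple their steps so that the copies that move consist of exactly one \emph{unpaired} copy, whose move is not down, and some disjoint pairs. In each pair, one copy moves down and the other makes a raising move.

Let $a_i,b_i,c_i$ be the rates of copy $i$ divided by $3n^2$. There are numbers $y_{ij}\ge0$, for $i\ne j$, with $\sum_jy_{ij}=b_i$ and $\sum_iy_{ij}\le a_j$. This follows from the weighted form of Hall's theorem. For a single index $i$, the condition $b_i\le\sum_{j\ne i}a_j$ holds by \eqref{eq:rates}, since $n^2/2\le(3n-1)n/3$. For a set of two or more indices, the condition follows from $\sum_ib_i\le\sum_ja_j$.

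Set aside $\sum_iy_{ij}$ of the raising probability of each copy $j$. By \eqref{eq:rates}, the remaining probabilities of all moves other than down sum to $\sum_i(a_i+c_i-b_i)=1$. Partition $[0,1)$ into intervals of these lengths, and schedule the corresponding unpaired move on each interval. Then, for each $(i,j)$ in turn, choose a subset of $[0,1)$ of measure $y_{ij}$ on which neither copy has a move yet. On it, schedule down for $i$ and a raising move for $j$. There is room because each copy moves with total probability at most $1/2$. Throughout, divide raising moves between their two kinds in proportion to their rates. Finally, draw a uniform point of $[0,1)$ and perform the moves scheduled there. Every copy has the correct transition probabilities.

\emph{Step 3: Lifting to the cone.}
Let $K=\{(\mu,\mu b):\mu\ge0,\ b\in B\}$. This is a convex cone, and we call the first coordinate of a point its \emph{mass}. Let $\nu$ be the probability measure on $K$ with density proportional to $q^\mu$ with respect to Lebesgue measure on the span of $K$. Under $\nu$, the mass is distributed as a sum of $\dim K\le d+1$ independent exponential variables, each with mean $1/\ln\rho\le n^2$.

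Fix $w\in B$ and let $\hat w=(1,w)$. Since $K+\hat w\subseteq K$, each $W\in K$ can be written uniquely as $W=W'+h\hat w$, with remainder $W'\in K\setminus(K+\hat w)$ and height $h\in\mathbb Z_{\ge0}$. The density factorizes. Thus, under $\nu$, the height is independent of the remainder and equals $j$ with probability $(1-q)q^j$.

The walk keeps $3n$ copies, each consisting of $n$ points $(W_0,\dots,W_{n-1})$ of $K$. Let $\mu_s$ be the total mass of all $3n^2$ points after $s$ vectors. When $w$ arrives, compute all heights with respect to $w$, update them by the coupled step, and keep the remainders. Give $w$ color $r$ if the unpaired move is move $r$, and color $1$ if it is up.

Let $\Sigma_1$ be the sum of $W_0+W_1$ over the copies, and for $2\le r<n$ let $\Sigma_r$ be the sum of $W_r$. Paired moves leave these sums unchanged. The unpaired move changes $(\Sigma_1,\dots,\Sigma_{n-1})$ by $\Delta_r(\hat w)$, where $r$ is the color of $w$. Hence slot $r$ of the gap consists of the last $d$ coordinates of the total change in $\Sigma_r$. Since $\Sigma_r\in K$ and $0\in B$, this slot lies in $\mu_sB-\mu_0B$.

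Suppose first that the initial points are independent with law $\nu$, and fix the input. Given the past, the transition probabilities of a copy depend only on its own heights. By Step 1 and induction, every copy has law $\nu^{\otimes n}$ at all times, although the copies become dependent. The triangle inequality gives
\[
\|\mu_s\|_\alpha\le3n^2(d+1)n^2\alpha\le\alpha M_0/2.
\]
In particular, $\mu_0\le M_0$ has probability at least $1/2$. The actual walk draws its initial points conditioned on this event. This multiplies the expectation of any nonnegative variable by at most two, so both (a) and (b) hold.
\end{proof}

\subsection{Building a Reserve}

If $B\subseteq[0,\tau]$, then every slot of the walk's gap is at least $-M_0\tau$. We cover this deficit with a few large items, which must themselves be colored without creating a deficit.

For each coordinate $c\in[d]$, let $\succ_c$ order the items by that coordinate, with ties broken by a fixed order on the items. To \emph{peel a set $S$ to depth $L$}, where $|S|\ge ndL$, go through the pairs $(r,c)\in[n-1]\times[d]$ in lexicographic order. At step $(r,c)$, remove the $L$ remaining items that are largest under $\succ_c$. Let $y_{r,c}$ be the smallest of them, and let $\tau^r_c$ be its $c$-th coordinate.

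An arbitrary item $u$, in $S$ or not, belongs to \emph{cell} $(r,c)$ if this is the first pair with $u\succeq_cy_{r,c}$. It is \emph{ordinary} if there is no such pair. The cells $(r,1),\dots,(r,d)$ form \emph{layer} $r$. Writing $\tau=\tau^{n-1}$, we have:
\begin{itemize}[noitemsep]
\item $\tau^1\ge\tau^2\ge\dots\ge\tau^{n-1}=\tau$;
\item an item $u$ in cell $(r,c)$ has $u_c\ge\tau^r_c$, and also $u\le\tau^{r-1}$ if $r\ge2$;
\item every ordinary item lies in $[0,\tau]$.
\end{itemize}

\begin{lemma}\label{lem:reserve}
Let $M\ge M_0$ be an integer. Suppose that $2nM$ items from each cell are presented one at a time, in increasing order of layer. They can be colored online and deterministically so that their gap is always nonnegative and, at the end, every slot is at least $M\tau$.
\end{lemma}

We call these colored items a \emph{reserve of strength $M$}. There are at most $2n^2dM$ of them.

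\begin{proof}
Let $\ell=2nM$ and $E=2d\sqrt\ell$. Layer $1$ receives color $1$. Layer $r\ge2$ is divided among the colors $1,\dots,r$ as follows. Represent an item $u$ of cell $(r,c)$ by $\tilde u=(u/\tau^{r-1},\mathbf e_c)\in[0,1]^{2d}$. Here division is coordinatewise, $0/0=0$, and $\mathbf e_c$ is a standard basis vector. Let $\tilde S_j$ be the sum of the representatives in this layer that have color $j$, and let $\bar S$ be the average of $\tilde S_1,\dots,\tilde S_r$. Give $u$ a color $j\le r$ with $\langle\tilde S_j-\bar S,\tilde u\rangle\le0$.

Each item increases $\sum_j|\tilde S_j-\bar S|^2$ by at most $|\tilde u|^2\le2d$, where $|\cdot|$ is the Euclidean norm. This sum therefore never exceeds $2d^2\ell$, and all the norms $|\tilde S_j-\bar S|$ and $|\tilde S_j-\tilde S_{j'}|$ are at most $E$. So layer $r$ contributes at least $-E\tau^{r-1}\ge-E\tau^j$ to each slot $j<r$. It contributes a nonnegative vector to slot $r$ and nothing to later slots. When the layer is complete, color $r$ has at least $\ell/r-E$ items from each of its cells, so the contribution to slot $r$ is at least $(\ell/n-E)\tau^r$.

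Thus slot $j$ is nonnegative until layer $j$ is complete. Afterwards it is at least $(\ell/n-nE)\tau^j$. Finally, $\ell/n=2M$, and $nE\le M$ because $M\ge8n^3d^2$.
\end{proof}

\subsection{Cancelling an Old Gap}

The last procedure removes an unwanted gap $R$ using $N$ new items, and leaves an error of order only $\sqrt N$. For $Y\subseteq\R^d$, let $P(Y)=\conv\{\Delta_r(w):w\in Y,\ r\in[n]\}$.

\begin{lemma}\label{lem:cancel}
Let $B\subseteq[0,1]^d$ be compact, let $N$ be a positive integer, and suppose that $-R/N\in P(B)$. There is a deterministic online rule that is offered vectors from $B$, and accepts and colors at most $N$ of them, such that:
\begin{enumerate}[label=(\alph*)]
\item After $s$ acceptances, the gap of the accepted vectors is $\xi-(s/N)R$, where every slot of $\xi$ lies in $\sqrt{8dN}\,H(B)$.
\item If the offered sequence contains $N$ disjoint blocks $Y$ of consecutive vectors, each with $-R/N\in P(Y)$, then $N$ vectors are accepted.
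\end{enumerate}
\end{lemma}

\begin{proof}
Use the inner product from (F2), summed over the slots. Every point of $P(B)$ then has norm at most $\sqrt2$. Start with $\xi=0$. As long as fewer than $N$ vectors have been accepted, accept $w$ if some color $r$ satisfies
\[
\langle\xi,\ \Delta_r(w)+R/N\rangle\le0.
\]
Give $w$ that color and add $\Delta_r(w)+R/N$ to $\xi$. Each acceptance increases $|\xi|^2$ by at most $8$, so (a) follows from (F2).

If $-R/N\in P(Y)$, then for every $\xi$ some $w\in Y$ passes the test. Since $\xi$ changes only upon acceptance, each such block produces an acceptance unless the rule has already finished. This proves (b).
\end{proof}

\section{Subsidy Bounds}

\subsection{Small Subsidy in Random Order}

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a randomized online algorithm that assigns items irrevocably, such that the following hold for every instance with $n\ge2$ agents and additive valuations with item values in $[-1,1]$.
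\begin{enumerate}[label=(\alph*)]
\item For every arrival order and every outcome of the algorithm's coins, $X^t$ is envy-freeable for all $t\le m$.
\item If the order is uniformly random, then $\|\sub(X^t)\|_\alpha\le(n\alpha)^C$ for every fixed $t\le m$ and every $\alpha\ge1$. In particular, $\E[\sub(X^t)]\le n^C$.
\end{enumerate}
\end{theorem}

For $0<\delta\le1/e$, taking $\alpha=\ln(1/\delta)$ in (b) shows that $\sub(X^t)\le e(n\ln(1/\delta))^C$ with probability at least $1-\delta$. For $m\ge3$, taking $\alpha=\ln m$ gives $\E[\max_t\sub(X^t)]\le e(n\ln m)^C$.

We prove the theorem in the rest of this subsection. By Lemma~\ref{lem:reduction}, it suffices to keep $Q\ge0$ and to bound the moments of $\|Q\|_\infty$. The algorithm gives each item an independent uniform tag in $[0,1]$ and uses the tags to break ties in the orders $\succ_c$. Conditioned on the tags of the items, the arrival order is still uniform.

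\subsubsection{Learning From a Prefix}

Let $I_t$ be the set of the first $t$ items. Let $M\ge M_0$ be an integer, and let $t\ge\kappa M$ be a multiple of $6d(n-1)$. Peel $I_t$ to depth $L=12n^2M$, noting that $ndL=\kappa M$, and define
\[
B(t,M)=[0,\tau]\cap dH(I_t).
\]

The procedure $\Build(t,M)$ tries to collect a reserve of strength $M$ for this peeling from a given window of $t/3$ later positions. It splits the window into $n-1$ equal parts. In part $r$, it takes the first $2nM$ items of each cell of layer $r$ and colors them by Lemma~\ref{lem:reserve}. If part $r$ ends before all these items are found, the procedure stops and \emph{fails}. If it is called with $t<\kappa M$, it fails at once. Whether it succeeds or not, the gap of the items it has taken is always nonnegative.

\begin{lemma}\label{lem:sampling}
Suppose that the order is uniformly random, and let $t$ and $M$ be as above, with $t\ge\kappa M$.
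\begin{enumerate}[label=(\alph*)]
\item The item in a fixed position after $t$ lies outside $B(t,M)$ with probability at most $\kappa M/t$.
\item For $t<t'\le m$, the number $O$ of items of $I_{t'}\setminus I_t$ outside $B(t,M)$ satisfies $\|O\|_\alpha\le\alpha\kappa Mt'/t$.
\item In a fixed window within the positions $t+1,\dots,m$, $\Build(t,M)$ fails with probability at most $e^{-M/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The cells.}
Condition on the tags and on the set $I_{t'}$. For each $(r,c)$ in order, scan the items not yet scanned in decreasing $\succ_c$ order, revealing their positions, until $L$ members of $I_t$ have been found. This step scans exactly the members of $I_{t'}$ in cell $(r,c)$. Afterwards scan the remaining items in a fixed order. The next item to be scanned depends only on what has been revealed, so the revealed positions form a uniformly random permutation.

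The members of $I_t$ cut the scan into $t+1$ possibly empty runs of other items. Viewed as sequences of positions, the runs are exchangeable. The length of a run has mean $(t'-t)/(t+1)$, and is at least $x$ with probability at most $(1-t/t')^x\le e^{-xt/t'}$. Its $\alpha$-norm is therefore at most $\alpha t'/t$. The non-ordinary items outside $I_t$ form the first $(n-1)dL$ runs. So their number has $\alpha$-norm at most $(n-1)dL\alpha t'/t$, and by symmetry a fixed later position holds one with probability at most $(n-1)dL/t$.

For (c), let $t'$ be the end of the window and let $Y$ be the set of items in part $r$. The number of members of $Y$ in cell $(r,c)$ is distributed as their number in the first $L$ runs. The latter is at least their number among the first $L$ scanned members of $I_t\cup Y$. This is a hypergeometric variable with mean $L/(3n-2)\ge4nM$. By (F3) and a union bound, the failure probability is at most $nd\,e^{-nM/2}\le e^{-M/2}$.

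\emph{The hull.}
If a later item $u$ lies outside $dH(I_t)$, then it belongs to the spanner of $I_t\cup\{u\}$. By symmetry this has probability at most $d/t$. Since $(n-1)dL+d\le\kappa M$, this proves (a).

Now let $Y$ be the set of items in at most $t/(2d)$ fixed later positions, and condition on $I_t\cup Y$. Partition this set by repeatedly removing the spanner of what remains. Let $G$ be the largest number such that each of the first $G$ spanners meets $Y$. The next spanner, if there is one, is contained in $I_t$. Hence at most $dG$ items of $Y$ lie outside $dH(I_t)$.

Reveal membership in $Y$ one spanner at a time. If the first $j$ spanners all meet $Y$, then the fraction of the remaining items that belong to $Y$ is at most
\[
\frac{|Y|-j}{2d|Y|-dj}\le\frac1{2d}.
\]
So the next spanner meets $Y$ with conditional probability at most $1/2$. It follows that $\Pr[G\ge j]\le2^{-j}$ and $\|G\|_\alpha\le2\alpha$. The positions $t+1,\dots,t'$ split into at most $2dt'/t$ such sets, so the number of their items outside $dH(I_t)$ has $\alpha$-norm at most $4d^2\alpha t'/t$. Since $(n-1)dL+4d^2\le\kappa M$, this proves (b).
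\end{proof}

\subsubsection{The Algorithm}

Let $t_0=(n-1)\kappa M_0$ and $t_k=2^kt_0$. For $k\ge0$, \emph{epoch $k$} consists of the positions $t_k+1,\dots,t_{k+1}$.

We call $a\ge0$ a \emph{weight} for $R\in(\R^d)^{n-1}$ at time $t$ if every slot of $R$ lies in $aH(I_t)$. Weights add under sums, remain valid at later times, and bound $\|R\|_\infty$. The gap of any $a$ colored items has weight $a$.

The algorithm records leftover gaps in a \emph{ledger}. At time $t_i$ it enters a vector $R_i\ge0$, a weight $a_i$ for $R_i$ at that time, and a multiplier $\beta_i=1$, which may later decrease. The first $t_0$ items get color $1$. Their gap is $R_0$, and $a_0=t_0$. At the start of epoch $k$, set
\[
A_k=\sum_{i\le k}\beta_ia_i,\qquad J_k=\lfloor A_k^{1/8}\rfloor+1.
\]
At most one walk is active at a time, and initially there is none. In epoch $k$ the following three processes run side by side.

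\begin{enumerate}
\item \emph{Preparing the next walk.} Let $f_k$ be the number of consecutive epochs immediately before epoch $k$ in which this process failed. Run $\Build(t_k,2^{f_k}M_0)$ in the first third of the epoch. If it succeeds, then at the end of the epoch retire the active walk and start a walk on $B(t_k,2^{f_k}M_0)$ with fresh coins. The new reserve belongs to the new walk.

\item \emph{Clearing old entries.} Let $J=J_k$, and do nothing if $J>k$. Otherwise put
\begin{equation}\label{eq:clearing}
M=M_0J^4,\qquad N=n^2dJ^8,\qquad R=\sum_{i\le k-J}\beta_iR_i.
\end{equation}
Run $\Build(t_k,M)$ in the second third of the epoch. If it succeeds and $-R/N\in P(B(t_k,M))$, apply Lemma~\ref{lem:cancel} to the items of the last third that lie in $B(t_k,M)$. After $s$ acceptances, each $\beta_i$ with $i\le k-J$ is $1-s/N$ times its value at the start of the epoch. If Lemma~\ref{lem:cancel} is not applied, its error $\xi$ is taken to be zero.

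\item \emph{Coloring everything else.} An item not taken by the first two processes goes to the active walk, provided that there is one and the item lies in its set $B$. Otherwise the item is an \emph{outlier} and gets color $1$.
\end{enumerate}

At every time $t$ in epoch $k$, the total gap $Q$ is the sum of $\sum_{i\le k}\beta_iR_i$ and the following four terms.
\begin{enumerate}[label=(T\arabic*)]
\item The gap of this epoch's outliers. It is nonnegative, and its weight is their number.
\item The gap of the items taken by process 1 in this epoch. It is nonnegative and has weight $\kappa2^{f_k}M_0$.
\item The gap of the active walk together with its reserve, if there is an active walk. Let $M^*\ge M_0$ be the strength of that reserve, and let $\mu$ be the current value of $\mu_s$. By Lemmas~\ref{lem:walk}(a) and~\ref{lem:reserve}, this term is nonnegative and has weight $\kappa M^*+d(\mu+M_0)$.
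\item The gap of the items taken by $\Build$ in process 2, plus $\xi$. Since $\sqrt{8dN}\le3ndJ^4\le M$, every slot of $\xi$ lies in $[-M\tau,M\tau]\cap dMH(I_{t_k})$, where $\tau$ comes from the peeling of process 2. Moreover $\xi=0$ until the reserve is complete. So this term is nonnegative and has weight $\kappa M_0J_k^4$.
\end{enumerate}

At the end of the epoch, the new entry $R_{k+1}$ consists of (T1), (T4), and one more term: (T2) if process 1 failed, and (T3) if it succeeded. Its weight $a_{k+1}$ is the sum of the stated weights of these terms. This preserves the decomposition of $Q$ into the next epoch.

Every term of the decomposition is nonnegative, regardless of the order and the coins. With Lemma~\ref{lem:reduction}, this proves Theorem~\ref{thm:main}(a).

\subsubsection{Bounding the Subsidy}

Assume now that the order is uniformly random. Call a family of nonnegative random variables \emph{tame} if there is an absolute constant $C'$ such that every member $Z$ satisfies $\|Z\|_\alpha\le(nd\alpha)^{C'}$ for all $\alpha\ge1$. Let $b(t)$ be the total weight of (T1), (T2) and (T3) at time $t$. For $t$ in epoch $k$ we have
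\begin{equation}\label{eq:weights}
\|Q\|_\infty\le A_k+b(t)+\kappa M_0J_k^4,
\qquad\text{and}\qquad
a_{k+1}\le b(t_{k+1})+\kappa M_0J_k^4 .
\end{equation}
Here $b(t_{k+1})$ is evaluated before the updates at the end of the epoch.

\begin{lemma}\label{lem:new}
The variables $b(t)$, for $t_0<t\le m$, are tame.
\end{lemma}

\begin{proof}
Let $t$ lie in epoch $k$. Always $f_k\le k$. If $f_k=j\ge1$, then $\Build(t_{k-1},2^{j-1}M_0)$ failed, and $t_{k-1}\ge\kappa2^{j-1}M_0$. Lemma~\ref{lem:sampling}(c) therefore gives
\[
\Pr[f_k=j]\le\exp(1-2^j)\qquad\text{for all }j\ge0.
\]
Since $\sum_{j\ge0}2^j\exp(-2^j/(4\alpha))=O(\alpha)$, the variable $2^{f_k}$ is tame. This handles (T2). It also handles (T1) on the event $f_k=k$, when there is no walk and there are at most $2^{f_k}t_0$ outliers.

For $j<k$ and $i\le k-j-1$, let $\mathcal E_{ij}$ be the event that $f_k=j$ and $f_{k-j-1}=i$. Taking the geometric mean of the two probability bounds gives $\Pr[\mathcal E_{ij}]\le\exp(1-2^{i-1}-2^{j-1})$. On this event, $M^*=2^iM_0$ and the active walk uses $B(t_{k-j-1},2^iM_0)$. Also $t/t_{k-j-1}\le2^{j+2}$. By Lemma~\ref{lem:sampling}(b) and the Cauchy--Schwarz inequality, the contribution of these events to the $\alpha$-norm of the number of outliers is at most
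\[
\sum_{i,j\ge0}2\alpha\kappa\,2^iM_0\,2^{j+2}\exp\Bigl(\frac{1-2^{i-1}-2^{j-1}}{2\alpha}\Bigr)=O(\alpha^3\kappa M_0).
\]
The same sum bounds the $\alpha$-norm of $M^*$.

It remains to bound $\mu$. The times at which walks start and retire depend only on the order and the tags. Condition on these, and on the coins of all walks before the one active at time $t$. Processes 1 and 2 never consult the active walk, and its gap and weight enter the ledger only when it retires. Thus its input sequence is now fixed, and Lemma~\ref{lem:walk}(b) gives $\|\mu\|_\alpha\le\alpha M_0$.
\end{proof}

The next lemma says that, up to a tame term, only the last $J_k+1$ entries of the ledger survive epoch $k$. We set $a_i=0$ for $i<0$.

\begin{lemma}\label{lem:old}
There are tame variables $Z_k$ such that, whenever $t_{k+1}\le m$,
\[
A_{k+1}\le Z_k+\sum_{j=0}^{J_k}a_{k+1-j}.
\]
\end{lemma}

\begin{proof}
Fix an integer $J\in[k]$, not necessarily equal to $J_k$, and define $M$ and $N$ as in \eqref{eq:clearing}. Starting at the last third of epoch $k$, mark $N$ consecutive blocks, each of length $2^{\lfloor J/2\rfloor}t_{k-J}\le2^{-J/2}t_k$. Let $\mathcal G_J$ be the event that the blocks fit in the epoch and that:
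\begin{enumerate}[label=(\roman*),noitemsep]
\item $\Build(t_k,M)$ would succeed in the second third;
\item all items of the blocks lie in $B(t_k,M)$;
\item $I_{t_{k-J}}\subseteq dH(Y)$ for each block $Y$.
\end{enumerate}
We claim that
\begin{equation}\label{eq:good}
\Pr[\mathcal G_J\text{ fails}]\le3\kappa MN2^{-J/2}.
\end{equation}
We may assume that the right side is less than one. Then the blocks fit, and $t_k\ge2^J\ge\kappa M$. By Lemma~\ref{lem:sampling}, (i) fails with probability at most $e^{-M/2}\le2^{-J/2}$, and (ii) fails with probability at most $\kappa MN2^{-J/2}$. If (iii) fails for $Y$, then the spanner of $I_{t_{k-J}}\cup Y$ meets $I_{t_{k-J}}$. By symmetry this has probability at most $d\,2^{-\lfloor J/2\rfloor}$. A union bound proves \eqref{eq:good}.

Define $Z_k=\sum_{J=1}^kJ^8\,\ind[\mathcal G_J\text{ fails}]$. These variables are tame, because
\[
\|Z_k\|_\alpha\le3\kappa M_0n^2d\sum_{J\ge1}J^{20}\,2^{-J/(2\alpha)}=O(\kappa M_0n^2d\,\alpha^{21}).
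\]

Now let $J=J_k$. If $J>k$, the sum in the statement includes the whole ledger. If $J\le k$ and $\mathcal G_J$ fails, then $A_{k+1}\le A_k+a_{k+1}\le Z_k+a_{k+1}$, since $A_k\le J^8$.

Finally suppose that $J\le k$ and $\mathcal G_J$ holds, and let $Y$ be a block. Every slot of $R$ lies in $J^8H(I_{t_{k-J}})\subseteq dJ^8H(Y)$. For $w\in Y$, the vector with $w$ in slot $r$ and zero elsewhere is $\sum_{j\le r}\Delta_j(w)$, and its negative is $\sum_{j>r}\Delta_j(w)$. Both lie in $nP(Y)$, because $P(Y)$ is convex and contains zero. Summing over the slots gives $-R\in n^2dJ^8P(Y)=NP(Y)$. By (i) and (ii), the algorithm applies Lemma~\ref{lem:cancel}, and by part (b) of that lemma it accepts $N$ items. All multipliers $\beta_i$ with $i\le k-J$ then become zero, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have $J_{k+1}^8\le2^7(1+A_{k+1})$, and $(j+1)^2\le4J_k^2$ for $0\le j\le J_k$. So Lemma~\ref{lem:old} gives
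\begin{equation}\label{eq:recursion}
J_{k+1}^8\le2^7\Bigl(1+Z_k+4\sum_{j\ge0}\frac{J_k^2\,a_{k+1-j}}{(j+1)^2}\Bigr).
\end{equation}
Fix $\alpha\ge1$, and let $u_k=\max_{i\le k}\|J_i\|_{8\alpha}\ge1$. For $1\le i\le k+1$, the Cauchy--Schwarz inequality and \eqref{eq:weights} give
\[
\|J_k^2a_i\|_\alpha\le\|J_k^2\|_{2\alpha}\,\|a_i\|_{2\alpha}
\le u_k^2\bigl(\|b(t_i)\|_{2\alpha}+\kappa M_0u_k^4\bigr).
\]
Also $\|J_k^2a_0\|_\alpha\le u_k^2t_0$. Take $\alpha$-norms in \eqref{eq:recursion} and use Lemmas~\ref{lem:new} and~\ref{lem:old}. We obtain
\[
\|J_{k+1}\|_{8\alpha}^8\le\Gamma u_k^6,
\]
where $\Gamma=(nd\alpha)^{O(1)}$ does not depend on $k$ or on the instance. Let $U=\max(J_0,\sqrt\Gamma)$. If $u_k\le U$, then $\|J_{k+1}\|_{8\alpha}^8\le U^8$. By induction, $u_k\le U$ whenever $t_k\le m$.

Thus $J_k^4$ and $A_k\le J_k^8$ are tame. By \eqref{eq:weights} and Lemma~\ref{lem:new}, so is $\|Q\|_\infty$ at every time $t$ with $t_0<t\le m$. For $t\le t_0$ it is at most $t_0$. Lemma~\ref{lem:reduction}, with $d<n^3$, completes the proof.
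\end{proof}

\subsection{Small Subsidy With One Reassignment}\label{sec:recourse}

We now allow the order to be arbitrary. At each arrival, the algorithm assigns the new item and may also move one earlier item to another agent.

\begin{theorem}\label{thm:recourse}
For additive valuations with item values in $[-1,1]$, there is a deterministic online algorithm that reassigns at most one item per arrival and, for every arrival order, keeps $X^t$ envy-freeable with $\sub(X^t)=O(n^{21})$ at all times.
\end{theorem}

\begin{proof}
Let $L=2n^2dM_0$, $T=3ndL$ and $F=n(d+1)$. Break ties in the orders $\succ_c$ by arrival time. Every item gets color $1$ on arrival. At each time $jT$, $j\ge1$, we peel $I_{jT}$ to depth $L$ and prepare a list of at most $T$ recolorings. These are carried out one per arrival over the next $T$ arrivals.

An item of $I_{jT}$ that is ordinary stays ordinary in all later peelings. Indeed, if $S\subseteq S'$ and we remove the $L$ largest items from each set under the same order, then the remainder of $S$ is contained in the remainder of $S'$. Apply this at every step of the peeling.

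\emph{The pool.}
Ordinary items are inserted one at a time into a pool, which we balance by the method of \cite{BG}. Each pool item $w$ has a probability vector $(x_{w,r})_{r\in[n]}$, and we maintain
\begin{equation}\label{eq:pool}
\sum_wx_{w,r}\,(1,w)=\frac1n\sum_w(1,w)\qquad\text{for all }r\in[n].
\end{equation}
A new item starts with the uniform vector. While more than $F$ items have fractional vectors, choose two positive entries in each of them, and allow probability to shift between the two. There are more shift variables than equations in \eqref{eq:pool}, so some nonzero shift preserves the equations. Follow it until an entry becomes zero. This process terminates and never changes an integral vector.

Items whose vectors have become integral then receive the indicated color, one at a time, after which we call them \emph{settled}. The other pool items keep color $1$, and there are never more than $F+1\le M_0$ of them. By \eqref{eq:pool}, if all pool items lie in $[0,\tau]$, then every slot of the gap of the settled items lies in $[-M_0\tau,M_0\tau]$.

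\emph{The list.}
The list prepared at time $jT$ has three stages.
\begin{enumerate}[noitemsep]
\item From each new cell, choose $2nM_0$ items that are not in the previous reserve. This is possible because that reserve has $L-2ndM_0$ items, or none if $j=1$. Recolor the chosen items to form a reserve of strength $M_0$, by Lemma~\ref{lem:reserve}.
\item Return the items of the previous reserve to color $1$, in the reverse of the order in which they joined it.
\item Insert the newly ordinary items of $I_{jT}$ into the pool.
\end{enumerate}
The first two stages take at most $2L$ recolorings. The third inserts at most $T$ items. Between insertions, the first coordinate of \eqref{eq:pool} shows that a pool of size $z$ has between $(1-1/n)z-F$ and $(1-1/n)z$ settled items with a color other than $1$. The list therefore has at most $2L+(1-1/n)T+F\le T$ recolorings.

\emph{The gap.}
A partially built or partially dismantled reserve has a nonnegative gap by Lemma~\ref{lem:reserve}. Whenever the pool is nonempty, there is a complete reserve whose vector $\tau$ bounds every pool item: the previous reserve during stage 1, and the new one afterwards. It covers any negative part of the gap of the settled items. All other items have color $1$. Hence $Q\ge0$ at all times.

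At most $2T+ndL+M_0$ items are not settled. So $\|Q\|_\infty=O(T)=O(n^7d^4)=O(n^{19})$, and Lemma~\ref{lem:reduction} gives the result.
\end{proof}

\subsection{Large Subsidy for SPLC Valuations}\label{sec:splc}

In an SPLC instance, the goods are divided into types of identical copies. Each agent has nonincreasing marginal values for successive copies of a type, and values add across types. As in \cite{KMNP}, the algorithm may query the value of any set of items that have arrived.

\begin{theorem}\label{thm:splc}
Consider a possibly randomized online algorithm that assigns items irrevocably and does not know the number of items. Suppose that, on every two-agent SPLC instance in random order, its final allocation is envy-freeable with probability one. Then for every $m$ there is such an instance, with $m$ items and marginal values in $[0,1]$, on which it needs a subsidy of $m/2$ with probability one.
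\end{theorem}

\begin{proof}
For every type, let the first and second copies have marginal values $1$ and $0$ for agent 1, and $1/2$ and $1/2$ for agent 2. Put $\phi=v_1-v_2$. One copy of a type has $\phi$-value $1/2$, and two copies have $\phi$-value $0$. Adding the two envy constraints shows that an envy-freeable allocation satisfies $\phi(X_1)\ge\phi(X_2)$.

Take the instance with one copy of each of $m$ types. Suppose that, for some order and with positive probability, agent 2 receives exactly a certain nonempty set $S$. Enlarge the instance by a second copy of each type not represented in $S$. With positive probability, the enlarged instance begins with the same $m$ items in the same order, and the algorithm makes the same decisions on them. However the second copies are assigned, each doubled type contributes zero to $\phi(X_1)-\phi(X_2)$. This difference therefore ends at $-|S|/2<0$, a contradiction.

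So agent 1 receives all $m$ items with probability one, and agent 2 must be paid $m/2$.
\end{proof}

\section{Discussion}

\paragraph{Certain Fairness, Random Cost.}
In Theorem~\ref{thm:main}, randomness affects the subsidy but never envy-freeability. The subsidy bound cannot also hold with certainty. The hard instance of \cite[Theorem 4.1]{KMNP} arrives in its worst order with probability $1/m!$, and then every irrevocable algorithm that maintains envy-freeability pays almost $m(n-1)$.

\paragraph{Comparison With Discrepancy Minimization.}
Apart from Lemma~\ref{lem:reduction}, the proof of Theorem~\ref{thm:main} does not refer to valuations. It shows that arbitrary vectors in $[0,1]^d$, arriving in random order, can be colored online so that $S_1\ge\dots\ge S_n$ always holds and $\E\|S_1-S_n\|_\infty\le(nd)^{O(1)}$ at each fixed time. This strengthens the usual balancing requirement by prescribing the sign of every imbalance.

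\paragraph{Open Problems.}
What is the right dependence on $n$ in Theorems~\ref{thm:main} and~\ref{thm:recourse}? A single item already forces a subsidy of $n-1$, and our upper bounds are far from this. We also do not know whether the expected \emph{largest} subsidy over all times can be made independent of $m$ in random order, since our bound for it is polylogarithmic in $m$. Finally, Theorem~\ref{thm:splc} relies on envy-freeability holding with certainty. Do SPLC valuations admit a small subsidy in random order if a small probability of failure is allowed?

\end{document}
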